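# Many for Few: The Price of a Small Catalog in Simultaneous Metric and Preference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A crowd compares pairs from a catalog of $n$ items in $\mathbb R^d$, and each user favors items near a personal ideal point under a common Mahalanobis metric. Canal, Mason, Vinayak and Nowak showed that the crowd can share the comparisons needed to learn the metric, but that the catalog must hold more than $D=d(d+1)/2$ items. We determine how far this requirement can be lowered, and at what cost. In their model, where responses depend on differences of squared distances, we find the exact number of items that locally identify a rank-$r$ metric. It is $O(dr)$, as they conjectured, and it falls to $\Theta(d+r^2)$ with $r+1$ users. We then show that squared distance is exceptional: under any other analytic function of distance with positive derivative, $d+2$ items locally identify a full-rank metric, at least up to scale. Our main result concerns $N$ responses at noise level $\sigma$. Every catalog of at most $(1-\varepsilon)D$ items forces a squared metric error of order $\min\{d,\sigma^2d^5/N\}$, whereas $(1+o(1))D$ items allow $\sigma^2d^4/N$. For a broad class of distance functions, we construct a catalog of $2d+O(1)$ items that attains the lower bound. It also recovers the ideal points at the rate that is optimal when the metric is known.

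## 1 Introduction

A recommender system can often recruit more respondents, but it can rarely enlarge its catalog. This paper asks whether users can take the place of items when a shared metric is learned from preferences.

Let $x_1,\dots,x_n\in\mathbb R^d$ be known items, with $d\ge2$. The metric $M\succeq0$ and the ideal points $u_1,\dots,u_K$ are unknown. The response of user $k$ to the pair $(i,j)$ is governed by

$$\delta^{(k)}_{ij}=\phi(s_k(x_i))-\phi(s_k(x_j)),\qquad s_k(x)=(x-u_k)^TM(x-u_k).$$

The *profile* $\phi:(0,\infty)\to\mathbb R$ is known and real analytic, with $\phi'>0$. All profiles induce the same rankings. They differ in the strength of a preference, and hence in how reliably it is reported. Canal et al. [1] take $\phi(s)=s$. Other standard choices are plain distance $\sqrt s$, the Gaussian utility $-e^{-s}$ of spatial voting [4], and $\log(s+b)$, which underlies the crowd kernel [5].

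For a full-rank metric, [1, Section 2] shows that $d+D/K$ comparisons per user suffice, but that $n\ge D+d+1$ items are necessary however large the crowd is. The authors list this among the limitations of their work and conjecture that $O(dr)$ items suffice in rank $r$ [1, Appendix A.1].

Our starting point is the expansion

$$s_k(x)=x^TMx-2w_k^Tx+\rho_k,\qquad w_k=Mu_k,\qquad \rho_k=w_k^TM^{-1}w_k. \tag{1}$$

An affine profile cancels $\rho_k$. Any other profile retains it, so each user can supply an equation in $M^{-1}$, just as each item supplies one in $M$. *We show that a user is worth one item for identifiability, and that relying on users multiplies the statistical error by $d$.* The results are as follows.

- **Identifiability.** We find the exact item count in the model of [1] for every rank and crowd size, which settles the conjecture. We also show that only affine profiles require order $d^2$ items.
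- **Lower bounds.** For every profile, a catalog of at most $(1-\varepsilon)D$ items needs $\Omega(d^2)$ users and loses a factor $d$ in squared metric error.
- **A matching construction.** With $2d+O(1)$ items and $O(d^2)$ users, a least squares estimator attains these bounds, from binary or real-valued responses. The ideal points lose only a constant factor.

**Summary of related work:** The simultaneous learning problem is due to Xu and Davenport [2]. Wang, So and Vinayak [3] lower the number of comparisons per user for structured items, and prove that the items must still span the quadratic features. When distances themselves are observed, the condition $n+K\ge D+d+1$ is classical in rigidity theory [6, 7]. Differences of plain distances are studied in sensor calibration [9, 10]. To our knowledge, the rank-$r$ count, the classification of profiles and the minimax rates are new. Appendix B identifies the ideas we borrow.

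**Notation:** Put $D_r=dr-\binom r2$, $t_+=\max\{t,0\}$ and $g=1/\phi'$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_{L^p}$ is a moment norm. A *design* assigns pairs to users.

Call $\phi$ *self-similar* if $\phi(\alpha s+\beta)-\phi(s)$ is constant for all large $s$, for some $\alpha>0$ and $\beta$ with $(\alpha,\beta)\ne(1,0)$. If $g$ is affine, then $\phi$ is affine or has the form $a\log(s+b)+c$, so it is self-similar. The profiles $-e^{-s}$ and $s^p$, for $0<p\ne1$, are not.

## 2 Identifiability from exact responses

In this section each queried $\delta^{(k)}_{ij}$ is observed exactly, and $M$ has rank $r\ge1$. The parameter $(M,w_1,\dots,w_K)$, with each $w_k$ in the column space of $M$, ranges over a connected analytic manifold $\Theta_r$ of dimension $D_r+Kr$. Unless $\phi$ is affine, we exclude parameters for which some $s_k(x_i)=0$.

**Definition 2.1.** A parameter is *identifiable* if no other point of $\Theta_r$ gives the same responses. It is *locally identifiable* if this holds within some neighborhood.

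The results depend on the number

$$n^*=\binom{r+2}{2}+(d-r)(r+1-K)_+ .$$

For $r=d$ it equals $D+d+1$.

### 2.1 Necessary conditions

**Theorem 2.2.** *Fix any catalog. Through almost every parameter in $\Theta_r$ there passes a curve along which $M$ varies while*

*(a) every $\delta^{(k)}_{ij}$ stays constant, if $\phi$ is affine and $n<\max\{d+1,n^*\}$;*

*(b) every $s_k(x_i)$ stays constant, if $n<\max\{d+1,n^*-K\}$.*

Part (b) applies to every response model based on distances. The next result shows that the ambiguity can be as large as the metric itself.

**Proposition 2.3.** *Let $n+K<D$. For every catalog and all $w_1,\dots,w_K\in\mathbb R^d$, there are metrics $M^\pm$ with eigenvalues in $[\frac12,\frac32]$ such that*

$$\|M^+-M^-\|_F^2\ge\frac{D-n-K}{4d},$$

*and the parameters $(M^\pm,w_1,\dots,w_K)$ give the same $nK$ distances.*

### 2.2 Sufficient conditions

**Theorem 2.4.** *Suppose that either*

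*(a) $\phi$ is affine and $n\ge\max\{d+1,n^*\}$, or*

*(b) $\phi$ is not self-similar, $r\ge 2$, $K\ge2$ and $n\ge\max\{d+3,n^*-K\}$.*

*Then some design with at most $\lceil r+D_r/K\rceil$ comparisons per user makes almost every parameter locally identifiable, for almost every catalog. With one more item and one more comparison per user, the same holds for identifiability.*

**Remark 2.5.** The number of comparisons is optimal, since there are $D_r+Kr$ unknowns. In the model of [1], Theorems 2.2 and 2.4 give the exact threshold $\max\{d+1,n^*\}$. For one user this is $D_r+r+1$, which proves the conjectured $O(dr)$ bound. Each of the next $r$ users lowers $n^*$ by $d-r$. With $r+1$ users the threshold is only $\max\{d+1,\binom{r+2}2\}$.

### 2.3 The smallest catalog

A full-rank parameter needs at least $d+2$ items, since otherwise there are at most $dK$ independent responses. Every non-affine profile attains this bound, with no coordination between users.

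**Theorem 2.6.** *Let $r=d$ and $K\ge D$, and let $\phi$ be non-affine. Take any design in which each user's pairs contain a forest with $d+1$ edges. For almost every catalog, almost every parameter is locally identifiable. The one exception is $\phi=a\log s+c$, where exactly the scale of $M$ is lost.*

For example, all users may answer the same $d+1$ questions about $d+2$ items. Under an affine profile, that design reveals one of the $D$ coordinates of $M$.

## 3 Lower bounds from noisy responses

Now each user answers $m$ comparisons, and $N=Km$. Items lie in the unit ball. The design may be random, but it is independent of the ideal points and is chosen before any response is seen. Given the parameters, responses are independent and of one of two types:

- *Binary:* $Y\in\{\pm1\}$ and $\mathbb P(Y=1)=1/(1+e^{-\delta})$. Here we set $\sigma=1$.
- *Gaussian:* $Y\sim\mathcal N(\delta,\sigma^2)$, with any $\sigma>0$.

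The metric lies in $\mathcal M=\{M:\frac12I\preceq M\preceq2I\}$. The ideal points are i.i.d. from an unknown population. Fix $\Lambda\ge144$.

**Definition 3.1.** A population is *admissible* if $\frac12\le\|u\|\le2$ almost surely, $\mathbb E\,uu^T\preceq\frac\Lambda dI$, and

$$\mathbb P\Big(|u^TAu|\ge\frac{\|A\|_F}{\Lambda d}\Big)\ge\frac1\Lambda\quad\text{for every symmetric }A.$$

The uniform distribution on the unit sphere is an example (Lemma D.1). From now on, $c$ and $C$ denote positive constants that depend only on $\phi$ and $\Lambda$.

**Theorem 3.2.** *Fix any profile, catalog, design and estimator. For each inequality below, there are $M\in\mathcal M$ and an admissible population under which it holds with probability at least $\frac12$.*

*(a) For every $n$,*

$$\|\widehat M-M\|_F^2\ge c\min\Big\{d,\frac{\sigma^2d^4}N\Big\},\qquad \frac1K\sum_k\|\widehat u_k-u_k\|^2\ge c\min\Big\{1,\frac{\sigma^2d^2}m\Big\}.$$

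*The second bound holds even when $M$ is known.*

*(b) If $n\le(1-\varepsilon)D$, then*

$$\|\widehat M-M\|_F^2\ge c\,\varepsilon^2\min\Big\{d,\frac{\sigma^2d^5}N\Big\}.$$

*(c) If $n\le(1-\varepsilon)D$ and $\phi$ is affine, then $\|\widehat M-M\|_F^2\ge c\,\varepsilon d$, whatever $N$ is.*

**Remark 3.3.** The extra factor in (b) has a geometric source. With a small catalog, $M$ can move in $\varepsilon D$ directions without changing any $x_i^TMx_i$. Each user can then keep $\rho_k$ fixed by rescaling $w_k$. The only remaining evidence is the length of $w_k$, and a typical item has a component of only $d^{-1/2}$ along $w_k$. For adaptive designs, (b) holds with $N\log(2n)$ in place of $N$.

## 4 Recovery guarantees with a small catalog

Our catalog consists of the origin, the points $\pm e_i/8$, and a bounded number of *calibration items* in one coordinate plane. The calibration items convert a user's comparisons into absolute distances. These give estimates of $w_k$ and $\rho_k$, and a regression based on (1) gives $M^{-1}$.

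**Theorem 4.1.** *Suppose that $\phi$ is not self-similar. There is an integer $J$, depending only on $\phi$, such that the following holds whenever $K\ge Cd^2$ and $m\ge C\max\{d,\sigma^2d^2\}$.*

*(a) There are a catalog of at most $2d+J+1$ items, one list of $m$ pairs common to all users, and an estimator with the following guarantee. For every $M\in\mathcal M$ and every admissible population, with probability at least $0.9$,*

$$\|\widehat M-M\|_F^2\le C\frac{\sigma^2d^5}N\Big(1+\frac{\sigma^2K}m\Big),\qquad \frac1K\sum_k\|\widehat u_k-u_k\|^2\le C\frac{\sigma^2d^2}m .$$

*(b) With at most $D+d+J+1$ items and a suitable design, the bound on $\widehat M$ holds with $d^4$ in place of $d^5$.*

Let $\mathcal E(n)$ be the infimum of the squared metric errors that can be guaranteed with probability $0.9$, uniformly over $\mathcal M$ and admissible populations. The infimum is over all estimators, designs and catalogs of at most $n$ items. Theorems 3.2 and 4.1 give the following.

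**Corollary 4.2.** *Suppose that $\phi$ is not self-similar, $K\ge Cd^2$ and $m\ge\max\{Cd,\sigma^2K\}$. For fixed $\varepsilon>0$,*

$$\mathcal E(n)\asymp\begin{cases}\sigma^2d^5/N,& 2d+J+1\le n\le(1-\varepsilon)D,\\[2pt] \sigma^2d^4/N,& n\ge D+d+J+1.\end{cases}$$

**Remark 4.3.** The item threshold of [1] thus survives as a jump in the minimax rate. Growing the catalog from $2d+O(1)$ to $0.99D$ items gains only a constant. Growing it to $(1+o(1))D$ gains a factor $d$, and further items again gain only a constant. The ideal points are unaffected, since Theorem 4.1(a) matches the lower bound for a known metric and an unlimited catalog.

**Remark 4.4.** The normalization $\|M\|_F=d$ of [1] corresponds to $\sigma^2=1/d$ in ours. For Gaussian responses at that noise level, any fixed relative accuracy is reached with $O(d)$ items, $O(d^2)$ users and $O(d)$ comparisons per user. With such a catalog, none of these orders can be lowered, even for identifiability.

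## References

[1] G. Canal, B. Mason, R. Korlakai Vinayak, and R. Nowak, "One for all: Simultaneous metric and preference learning over multiple users," *NeurIPS*, 2022. arXiv:2207.03609.

[2] A. Xu and M. Davenport, "Simultaneous preference and metric learning from paired comparisons," *NeurIPS*, 2020.

[3] Z. Wang, G. So, and R. Korlakai Vinayak, "Metric learning from limited pairwise preference comparisons," *UAI*, 2024. arXiv:2403.19629.

[4] K. Poole and H. Rosenthal, "A spatial model for legislative roll call analysis," *American Journal of Political Science*, vol. 29, 1985.

[5] O. Tamuz, C. Liu, S. Belongie, O. Shamir, and A. Kalai, "Adaptively learning the crowd kernel," *ICML*, 2011.

[6] E. Bolker and B. Roth, "When is a bipartite graph a rigid framework?" *Pacific Journal of Mathematics*, vol. 90, 1980.

[7] W. Whiteley, "Infinitesimal motions of a bipartite framework," *Pacific Journal of Mathematics*, vol. 110, 1984.

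[8] P. Schönemann, "On metric multidimensional unfolding," *Psychometrika*, vol. 35, 1970.

[9] Y. Kuang and K. Åström, "Stratified sensor network self-calibration from TDOA measurements," *EUSIPCO*, 2013.

[10] C. Cros, C. Prieur, P.-O. Amblard, and J.-F. Da Rocha, "Pseudorange rigidity and solvability of cooperative GNSS positioning," arXiv:2401.05025, 2024.

[11] Y. Chen, Z. Ying, and H. Zhang, "Unfolding-model-based visualization: Theory, method and applications," *JMLR*, vol. 22, 2021.

[12] B. Mason, L. Jain, and R. Nowak, "Learning low-dimensional metrics," *NeurIPS*, 2017.

[13] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

[14] H. Brascamp and E. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems," *Journal of Functional Analysis*, vol. 22, 1976.

[15] J. Duchi and M. Wainwright, "Distance-based and continuum Fano inequalities with applications to statistical estimation," arXiv:1311.2669, 2013.

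[16] V. Koltchinskii and S. Mendelson, "Bounding the smallest singular value of a random matrix without concentration," *IMRN*, 2015.

[17] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Limitations

The profile is assumed known. Noiseless signs do not depend on it, so the improvement for full-rank metrics uses the strength or reliability of responses. The catalog in Theorem 4.1 is designed, and our proof does not give an explicit $J$. The results for generic catalogs and for low rank concern exact responses. Binary responses are treated only at a constant noise level. Finally, the metric bounds in Theorems 3.2(b) and 4.1(a) do not match when $K\gg m/\sigma^2$.

## B Related work

Bolker and Roth [6] and Whiteley [7] showed that flexes of complete bipartite frameworks come from quadrics through the vertices. The case $r=d$ of Theorem 2.2(b) is essentially theirs, and Lemma C.2 adapts their idea to low rank.

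Recovering a linear transformation from squared distances by a linear system goes back to Schönemann [8]. For $\phi=\sqrt s$, first finding one offset per source and then using absolute distances is standard in sensor calibration [9]. Cros et al. [10] characterize generic rigidity for distances with offsets, and we claim no novelty for full-rank identifiability under that particular profile. Our estimator follows the same two stages for general profiles, with constants independent of the dimension.

On the statistical side, [11] gives error bounds for unfolding from single-item responses as both the users and the items grow in number. Minimax bounds for triplet queries, where the reference point is known, appear in [12]. Neither work addresses the cost of a small catalog. We use the continuum form of Fano's method [15] and the small-ball method [16].

## C Proofs of identifiability results

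### C.1 Analytic preliminaries

A nonzero analytic function on a connected manifold vanishes only on a null set. Removing finitely many closed submanifolds of codimension at least two preserves connectedness. This applies to the sets $\{s_k(x_i)=0\}$ when $r\ge2$. Choosing points one at a time gives the following fact.

**(F)** Let $V$ be a space of analytic functions on a connected open set, with $\dim V\le n$. For almost every choice of $n$ points, no nonzero member of $V$ vanishes at all of them.

**Lemma C.1.** *Suppose that $\phi$ is not self-similar. Let $p,\tilde p$ be nonnegative quadratic polynomials whose quadratic parts have rank at least two, and let $q$ have degree at most two.*

*(a) If $\phi(\tilde p)-\phi(p)$ is constant on a set of positive measure, then $\tilde p=p$.*

*(b) If $\phi'(p)\,q$ is constant on a set of positive measure, then $q=0$.*

*Proof.* The zero sets of $p$ and $\tilde p$ are empty or are flats of codimension at least two. Either identity therefore extends to their complement. For $s>\min p$, the set $\{p=s\}$ is an ellipsoid or a cylinder over one. A polynomial of degree at most two that is constant there has the form $\alpha p+\beta$.

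In (a), injectivity of $\phi$ and continuity make $\tilde p$ constant on this set. So $\tilde p=\alpha p+\beta$ with $\alpha>0$, and $\phi(\alpha s+\beta)-\phi(s)$ is constant for large $s$. Hence $(\alpha,\beta)=(1,0)$.

In (b), $q=a\,g(p)$ for a constant $a$, so $q=\alpha p+\beta$. If $a\ne0$, then $g$ is affine and $\phi$ is self-similar. ∎

Fix a parameter in $\Theta_r$. Choose linear coordinates $x=(y,x')\in\mathbb R^r\times\mathbb R^{d-r}$ in which $s_k(x)=\|y-z_k\|^2$, and put $F_k=\{y=z_k\}$. Let $\mathcal Q$ be the space of polynomials

$$q=q_0(y)+\sum_{j=1}^{d-r}x_j'\,\ell_j(y),\qquad \deg q_0\le2,\quad\deg\ell_j\le1 .$$

**Lemma C.2.** *Differentiating $(s_1,\dots,s_K)$ identifies the tangent space of $\Theta_r$ with the tuples $(q_1,\dots,q_K)\in\mathcal Q^K$ that share a quadratic part and satisfy $q_k|_{F_k}=0$. The shared part is the derivative of $M$. The derivatives of all the $\delta^{(k)}_{ij}$ vanish exactly when there are constants $c_k$ with*

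$$q_k(x_i)=c_k\,g(s_k(x_i))\quad\text{for all }i,k. \tag{2}$$

*Proof.* Nearby parameters are written uniquely as

$$s_k(x)=(y+Bx'-z_k-b_k)^T(I+A)(y+Bx'-z_k-b_k),$$

with $A$ symmetric. The derivative in the direction $(A,B,b_1,\dots,b_K)$ is

$$q_k(x)=(y-z_k)^TA(y-z_k)+2(y-z_k)^T(Bx'-b_k).$$

Every member of $\mathcal Q$ that vanishes on $F_k$ has this form for a unique $(A,B,b_k)$, and its quadratic part determines $(A,B)$. Equation (2) says that $\phi'(s_k(x_i))q_k(x_i)$ does not depend on $i$. ∎

Let $\mathcal Q_1$ consist of the members of $\mathcal Q$ that are constant on each $F_k$, and $\mathcal Q_0$ of those that vanish on each $F_k$. The first condition says that $\ell_j(z_k)=0$ for all $j,k$. The second adds $q_0(z_k)=0$. For almost every $z_1,\dots,z_K$, therefore,

$$\dim\mathcal Q_1=n^*,\qquad\dim\mathcal Q_0=(n^*-K)_+ . \tag{3}$$

### C.2 Proof of Theorem 2.2

Suppose first that the items lie in a hyperplane $a^Tx=b$, as they do when $n\le d$. For a unit vector $e\in\mathbb R^r$ and small $t$, the functions $\|y-z_k+t(a^Tx-b)e\|^2$ define a curve in $\Theta_r$. It changes $M$ and preserves every $s_k(x_i)$.

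Otherwise the items affinely span $\mathbb R^d$. By (3), some nonzero $q$ vanishes at all items, with $q\in\mathcal Q_1$ in case (a) and $q\in\mathcal Q_0$ in case (b). Its quadratic part is nonzero because the items span. The tuple $q_k=q-q|_{F_k}$ is then a tangent vector that changes $M$. It annihilates the derivatives of all the $\delta^{(k)}_{ij}$ in case (a), and of all the $s_k(x_i)$ in case (b).

Both maps are analytic, so they have constant rank near almost every parameter. By the constant rank theorem, the vector is tangent to a curve within a fiber. ∎

### C.3 Proof of Proposition 2.3

Define

$$\mathcal A=\{A=A^T:\ x_i^TAx_i=0\text{ for all }i\},\qquad\text{so that }\dim\mathcal A\ge D-n. \tag{4}$$

Put $j=\lceil(D-n-K)/d\rceil-1$. Then $K+jd<\dim\mathcal A$. The symmetric matrices of rank at most $j$ form an algebraic cone of dimension at most $jd$. A generic linear map $\mathcal L$ into $\mathbb R^{jd}$ therefore vanishes on no nonzero member of this cone.

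Let $T(A)$ be obtained by replacing each eigenvalue $\lambda$ of $A$ with $\operatorname{sign}(\lambda)(|\lambda|-\frac14)_+$. The map

$$A\mapsto\Big(\big(w_k^T[(I+A)^{-1}-(I-A)^{-1}]w_k\big)_{k\le K},\ \mathcal L(T(A))\Big)\in\mathbb R^{K+jd}$$

is continuous and odd on the sphere $\{A\in\mathcal A:\|A\|=\frac12\}$. By the Borsuk–Ulam theorem it has a zero $A$.

Take $M^\pm=I\pm A$. All three terms of (1) agree at every item. Since $T(A)\ne0$ and $\mathcal L(T(A))=0$, at least $j+1$ eigenvalues of $A$ exceed $\frac14$ in absolute value. Thus $\|2A\|_F^2\ge(j+1)/4$. ∎

### C.4 Proof of Theorem 2.4

**Step 1: All pairs.** Fix a parameter that satisfies (3) and has distinct $z_k$. We show that for almost every catalog, (2) forces every $q_k$ to vanish.

In case (a) we may take $g=1$. The polynomials $q_k-c_k$ vanish at the items and differ by affine functions. Since $n\ge d+1$, they all equal one polynomial, which lies in $\mathcal Q_1$. By (F) and (3) this polynomial is zero. So $q_k$ is constant, and it vanishes because $q_k|_{F_k}=0$.

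In case (b), take $k\ne l$. The function $c_kg(s_k)-c_lg(s_l)-(q_k-q_l)$ vanishes at the items. It lies in the span of $g(s_k)$, $g(s_l)$ and the affine functions, which has dimension at most $d+3$. By (F) it is identically zero. Put $a=y-z_k$ and $b=y-z_l$. Taking the Hessian in $y$ shows that

$$c_kg''(s_k)\,aa^T-c_lg''(s_l)\,bb^T\ \text{ is a multiple of }I_r .$$

Since $g$ is not affine, for almost every $y$ both values of $g''$ are nonzero. Also, $a$ and $b$ are then neither parallel nor orthogonal, so $aa^T$ and $bb^T$ do not commute. Hence $I_r,aa^T,bb^T$ are linearly independent, and $c_k=c_l=0$.

Every $q_k$ therefore vanishes at the items. As before they all equal one polynomial, now in $\mathcal Q_0$, and it is zero by (F) and (3).

By Fubini's theorem, the Jacobian of all responses has full column rank for almost every catalog and parameter.

**Step 2: Few pairs.** Let $R(S)$ be the rank of the Jacobian rows belonging to a set $S$ of users, at a catalog and parameter that maximize all these ranks. By symmetry, $R(S)$ depends only on $|S|$. By submodularity it is concave in $|S|$. Since $R(\emptyset)=0$ and $R(\{1,\dots,K\})=D_r+Kr$, we get $R(S)\ge|S|(r+D_r/K)$.

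By the matroid intersection theorem [13], the largest independent set with at most $m$ rows per user has size

$$\min_S\{R(S)+m(K-|S|)\}.$$

For $m\ge r+D_r/K$ this equals $D_r+Kr$. The corresponding minor is analytic and not identically zero, so it is nonzero almost everywhere. The inverse function theorem gives local identifiability.

**Step 3: Uniqueness.** For almost every catalog, the selected responses define a map into $\mathbb R^{D_r+Kr}$ that is a local diffeomorphism almost everywhere. Its critical values are null by Sard's theorem, and so is their preimage. Almost every parameter therefore has a discrete, hence countable, fiber.

Ask every user to compare a new item $x$ with $x_1$. Suppose that another point of the fiber, with squared distances $\tilde s_k$, gives the true answers for a set of $x$ of positive measure. Then each $\phi(\tilde s_k)-\phi(s_k)$ is constant on that set. In case (a), $\tilde s_k-s_k$ is then constant. In case (b), Lemma C.1 gives $\tilde s_k=s_k$. Either way the two parameters coincide, a contradiction. So almost every $x$ excludes all other points of the fiber. ∎

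### C.5 Proof of Theorem 2.6

Change coordinates so that $M=I$. For an ideal point $u$ and a symmetric matrix $A$, put

$$P(x)=(x-u)^TA(x-u),\qquad G(x)=g(\|x-u\|^2),\qquad T(x)=\frac{\big(P(x),\,(x-u)^T\big)}{G(x)} .$$

Given a forest with $d+1$ edges, let $\lambda_u(A)$ be the determinant whose rows are $T(x_i)-T(x_j)$ for its edges $(i,j)$. This is a linear functional of $A$.

Suppose that a tangent vector $(A,b)$ annihilates the derivatives of this user's responses. Then the rows are orthogonal to $(1,-2b)$, so $\lambda_u(A)=0$. If $\lambda_u$ is not the zero functional, the last $d$ columns are independent, and $A$ determines $b$.

We claim that for almost every catalog, the functionals $\lambda_u$ span a space of dimension $D$ as $u$ varies. For $\phi=a\log s+c$ they all vanish at $I$, and we claim dimension $D-1$. By analyticity it suffices to exhibit one catalog, in which items may coincide.

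Place one vertex of each tree at $0$, and the other $d+1$ vertices at $he_1,\dots,he_d,-he_1$. Row operations turn the edges into comparisons with $0$. As $h\to0$, the functional $\pm h^{-d-2}\lambda_u$ converges to

$$\lambda^0_u(A)=\det\big(\partial_1T(0),\dots,\partial_dT(0),\partial_1^2T(0)\big).$$

It is enough to prove the claim for these limits, since finitely many independent functionals remain independent for small $h$.

Suppose that $\lambda_u^0(A)=0$. Then some combination $(\alpha P+b^T(x-u))/G$, with $(\alpha,b)\ne0$, is annihilated at $0$ by $\nabla$ and $\partial_1^2$. Let $\gamma$ be its value at $0$. The function

$$H=\alpha P+b^T(x-u)-\gamma G$$

satisfies $H(0)=0$, $\nabla H(0)=0$ and $\partial_1^2H(0)=0$. In particular $(\alpha,\gamma)\ne0$. Evaluate $g$ and its derivatives at $s=\|u\|^2$. The equations $\partial_1^2H(0)=0$ and $H(0)+u^T\nabla H(0)=0$ read

$$\alpha A_{11}=\gamma\big(g'+2(e_1^Tu)^2g''\big),\qquad -\alpha\,u^TAu=\gamma(g-2sg').$$

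Their determinant must vanish:

$$A_{11}(g-2sg')+u^TAu\,\big(g'+2(e_1^Tu)^2g''\big)=0. \tag{5}$$

Now suppose that (5) holds for all $u\ne0$.

- If $g''(s)\ne0$ for some $s$, restrict (5) to a great circle of the sphere $\|u\|^2=s$ through $\sqrt s\,e_1$. The product of $u^TAu$ with a nonconstant trigonometric polynomial is constant there. Degrees add, so $u^TAu$ vanishes on the circle. These circles cover the sphere, so $A=0$.
- Otherwise $g=a_1s+a_0$ with $a_1\ne0$. Then (5) gives $A=A_{11}I$ and $a_0A_{11}=0$. So $A=0$ unless $a_0=0$, which is the exceptional profile.

This proves the claim.

Fix a catalog for which the claim holds for every user's forest. Choose the ideal points one at a time, so that each user's functional is nonzero and enlarges the span until the claimed dimension is reached. By analyticity, almost every choice of ideal points reaches that dimension with nonzero functionals. The Jacobian then has trivial kernel, except for the exceptional profile, where its kernel is the scaling direction. ∎

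## D Proofs of the lower bounds

### D.1 Admissible populations and a Fano inequality

**Lemma D.1.** *Let $\theta$ be uniform on the unit sphere, let $B\in\mathcal M$, and let $\kappa\in[1,2]$ be any random variable. If $u=\kappa B\theta$ has norm in $[\frac12,2]$, its law is admissible.*

*Proof.* First, $\mathbb E\,uu^T\preceq4B^2/d\preceq16I/d$. Next, for symmetric $A$,

$$\mathbb E(\theta^TA\theta)^2=\frac{2\|A\|_F^2+(\operatorname{tr}A)^2}{d(d+2)}\ge\frac{\|A\|_F^2}{d^2}.$$

Hypercontractivity gives $\mathbb EX^4\le81(\mathbb EX^2)^2$ for a quadratic form $X$ in a standard Gaussian vector. The same bound holds for $\theta^TA\theta$, because the length and direction of that vector are independent. The Paley–Zygmund inequality then gives $\mathbb P(|\theta^TA\theta|\ge\|A\|_F/(2d))\ge1/144$. Apply this to $BAB$, whose Frobenius norm is at least $\|A\|_F/4$. ∎

**Lemma D.2.** *Let $\vartheta$ have the law $\mathcal N(0,\tau^2I_p)$ conditioned on a closed convex set $\mathcal C$ of probability at least $2^{-p}$. Let $\omega$ be independent side information that includes the design. Suppose that, given $\omega$, the value $\delta_t$ for the $t$-th comparison is an $L_t(\omega)$-Lipschitz function of $\vartheta\in\mathcal C$, and that*

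$$\tau^2\sum_{t\le N}\mathbb EL_t^2\le\sigma^2p .$$

*Then every estimator has $\|\widehat\vartheta-\vartheta\|^2\ge c\,\tau^2p$ with probability at least $\frac12$.*

*Proof.* For both response types, the KL divergence between the laws at $\delta$ and $\delta'$ is at most $(\delta-\delta')^2/(2\sigma^2)$. By the Brascamp–Lieb inequality [14], an $L$-Lipschitz function of $\vartheta$ has variance at most $\tau^2L^2$.

Let $\vartheta'$ be an independent copy of $\vartheta$. Convexity of KL divergence bounds the mutual information between $\vartheta$ and the data, including $\omega$, by

$$\mathcal I\le\sum_t\frac{\mathbb E\big(\delta_t(\vartheta)-\delta_t(\vartheta')\big)^2}{2\sigma^2}\le p. \tag{6}$$

Bounding the density by its maximum, a ball of radius $a\tau\sqrt p$ has Gaussian measure at most $(a\sqrt e)^p$. Its prior probability is therefore at most $(2a\sqrt e)^p$. Choose $a$ so that this equals $e^{-4p}$.

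Let $\pi$ be the probability that $\|\widehat\vartheta-\vartheta\|\le a\tau\sqrt p$. If $\vartheta$ were independent of the data, this event would have probability at most $e^{-4p}$. Data processing gives $4p\pi\le\mathcal I+\log2$, so $\pi<\frac12$. ∎

### D.2 Proof of Theorem 3.2

For the metric bounds, take $M=I+A$, where $A$ lies in a $p$-dimensional space of symmetric matrices with the Frobenius norm. Let $\mathcal C=\{\|A\|\le\frac1{10}\}$.

A standard Gaussian on this subspace is a conditional expectation of a standard Gaussian on all symmetric matrices. By Jensen's inequality, its expected operator norm is at most $2\sqrt d$. So $\mathcal C$ has probability at least $\frac12$ whenever $\tau^2\le\tau_0^2:=1/(1600d)$.

The side information consists of the design and independent uniform unit vectors $\theta_1,\dots,\theta_K$. In every construction below, $\frac54\le\|u_k\|\le\frac74$. All squared distances therefore lie in a fixed compact subinterval of $(0,\infty)$, on which $\phi$ is Lipschitz. Each population is admissible by Lemma D.1. A bound that holds with probability $\frac12$ under the prior also holds with probability $\frac12$ for some fixed $A$.

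**Part (b).** Use the space $\mathcal A$ of (4), so that $p\ge\varepsilon D$. Set

$$u_k=\kappa_k(A)\,M^{-1}\theta_k,\qquad\kappa_k(A)=\tfrac32\big(\theta_k^TM^{-1}\theta_k\big)^{-1/2}.$$

Then $\rho_k=\frac94$, and (1) becomes

$$s_k(x_i)=\|x_i\|^2-2\kappa_k(A)\,x_i^T\theta_k+\tfrac94 .$$

On $\mathcal C$, the function $\kappa_k$ takes values in $[1,2]$ and is $C$-Lipschitz. Moreover,

$$|\delta^{(k)}_{ij}(A)-\delta^{(k)}_{ij}(A')|\le C\big(|x_i^T\theta_k|+|x_j^T\theta_k|\big)\,|\kappa_k(A)-\kappa_k(A')|. \tag{7}$$

The design is independent of $\theta_k$, so $\mathbb EL_t^2\le C/d$. Apply Lemma D.2 with $\tau^2=\min\{\tau_0^2,\sigma^2pd/(CN)\}$. The resulting error is at least $c\min\{p/d,\sigma^2p^2d/N\}$, which proves (b).

For an adaptive design, replace the bracket in (7) with $2\max_i|x_i^T\theta_k|$. This bound holds for all pairs at once, so the chain rule for KL divergence applies. Since $\mathbb E\max_i(x_i^T\theta_k)^2\le C\log(2n)/d$, it gives $\mathcal I\le C\tau^2N\log(2n)/(\sigma^2d)$. The argument after (6) then proves the adaptive bound in Remark 3.3.

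**Part (c).** Use the same space with $u_k=\frac32M^{-1}\theta_k$. Only $\rho_k$ depends on $A$, and an affine profile cancels it. Take $L_t=0$ and $\tau=\tau_0$.

**Part (a).** For the metric, use all symmetric matrices and $u_k=\frac32\theta_k$. Then $p=D$ and $L_t\le C$. Take $\tau^2=\min\{\tau_0^2,\sigma^2D/(CN)\}$.

For the ideal points, take $M=I$, $u_k=\frac32\theta_k+h_k$ and $\vartheta=(h_1,\dots,h_K)$, so that $p=dK$. Let $\mathcal C=\{\max_k\|h_k\|\le\frac14\}$. If $\tau^2\le1/(64d)$, Markov's inequality shows that $\mathcal C$ has probability at least $(3/4)^K$. The $u_k$ are i.i.d. and rotation invariant, and $L_t\le C$. Take $\tau^2=\min\{1/(64d),\sigma^2d/(Cm)\}$ and divide the resulting error by $K$. ∎

## E Proofs of the recovery guarantees

Write $\mathbb EY=f(\delta)$, where $f(\delta)=\tanh(\delta/2)$ or $f(\delta)=\delta$. Consider one user and drop the index $k$. The mean response to the pair $(x,0)$ is

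$$\mu_x=f\big(\phi(s(x))-\phi(s(0))\big).$$

All our items have norm at most $\frac14$, so $s(x)\in[\frac1{32},11]$. Let $\mathbb D$ be the disc of radius $\frac14$ about $0$ in the span of $e_1,e_2$.

### E.1 Calibration

**Lemma E.1.** *Suppose that $\phi$ is not self-similar. There are points $t_1,\dots,t_J\in\mathbb D$ depending only on $\phi$, and a smooth compactly supported $\Psi:\mathbb R^{J+1}\to\mathbb R$ depending only on $\phi$ and $f$, such that*

$$s(x)=\Psi(\mu_{t_1},\dots,\mu_{t_J},\mu_x)$$

*whenever $M\in\mathcal M$, $\frac12\le\|u\|\le2$ and $\|x\|\le\frac14$. Neither depends on $d$.*

*Proof.* Let $\mathcal P$ be the set of nonnegative quadratic polynomials on $\mathbb R^2$ that take values in $[\frac1{32},11]$ on $\mathbb D$ and whose quadratic parts have eigenvalues in $[\frac12,2]$. It is a compact convex subset of $\mathbb R^6$, and it contains the restriction of $s$ to the plane. Put $G_t(p)=\phi(p(t))-\phi(p(0))$.

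Consider the compact set of triples $(p,\tilde p,q)$ with $p,\tilde p\in\mathcal P$, $\|q\|=1$ and $\tilde p-p=\|\tilde p-p\|\,q$. For $t\in\mathbb D$, define on it the continuous function

$$H_t(p,\tilde p,q)=\int_0^1\big\langle\nabla G_t\big(p+\lambda(\tilde p-p)\big),q\big\rangle\,d\lambda .$$

If $\tilde p\ne p$, this equals $(G_t(\tilde p)-G_t(p))/\|\tilde p-p\|$. If $\tilde p=p$, it equals $\phi'(p(t))q(t)-\phi'(p(0))q(0)$. By Lemma C.1, each triple has some $t\in\mathbb D$ with $H_t\ne0$. By compactness, finitely many points $t_1,\dots,t_J$ serve for all triples.

The map

$$(p,s)\mapsto\Big(f(G_{t_1}(p)),\dots,f(G_{t_J}(p)),\ f\big(\phi(s)-\phi(p(0))\big)\Big)$$

is therefore injective on $\mathcal P\times[\frac1{32},11]$, and has injective derivative at each point of this compact set. Hence it embeds a neighborhood of the set, and $s$ is a smooth function on the image. A partition of unity gives a smooth compactly supported $\Psi$ that agrees with this function on the image of the compact set. ∎

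### E.2 Proof of Theorem 4.1(a)

Put $h=\frac18$ and $\nu=\sigma^2/m$. The hypothesis on $m$ lets us assume that $d^2\nu$ is below any fixed constant. The catalog is $\{0,\pm he_1,\dots,\pm he_d,t_1,\dots,t_J\}$.

**Step 1: One user.** Split the comparisons into three batches. In each batch, query every pair $(t_j,0)$ exactly $\lfloor m/(6J)\rfloor$ times, and every pair $(\pm he_i,0)$ exactly $\lfloor m/(12d)\rfloor$ times. All moments in this step are conditional on $u$.

Write $\mu=(\mu_{t_j})_j$ and $\mu_{\pm i}=\mu_{\pm he_i}$. The empirical means are independent and unbiased. The $L^4$ error of $\widehat\mu$ is at most $C\sqrt\nu$, and that of each $\widehat\mu_{\pm i}$ is at most $C\sqrt{d\nu}$.

By (1), $s(-he_i)-s(he_i)=4h\,e_i^Tw$ and $s(0)=\rho$. We therefore set

$$e_i^T\widehat w=\frac{\Psi(\widehat\mu,\widehat\mu_{-i})-\Psi(\widehat\mu,\widehat\mu_{+i})}{4h},\qquad\widehat\rho=\Psi(\widehat\mu,0).$$

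The first two batches give $\widehat w=w+\xi$ and $\widehat w'=w+\xi'$. The third gives $\widehat\rho=\rho+\zeta$. Given $u$, the errors $\xi,\xi',\zeta$ are independent. Since $\Psi$ has bounded first and second derivatives, Taylor's theorem gives

$$\|\zeta\|_{L^4}\le C\sqrt\nu,\qquad|\mathbb E\zeta|\le C\nu,\qquad\|\mathbb E\xi\|\le Cd^{3/2}\nu. \tag{8}$$

Let $\xi^\circ$ be the error obtained by using $\mu$ in place of $\widehat\mu$. Its coordinates are independent, with $L^4$ norms at most $C\sqrt{d\nu}$ and means at most $Cd\nu$ in absolute value. Also $\|\xi-\xi^\circ\|\le C\sqrt d\,\|\widehat\mu-\mu\|$. As $d^{3/2}\nu\le\sqrt{d\nu}$, every vector $a$ satisfies

$$\|a^T\xi\|_{L^4}\le C\sqrt{d\nu}\,\|a\|. \tag{9}$$

Let $B$ be a matrix. Summing the squares of (9) over its rows, and then applying (9) conditionally on $\xi'$, gives

$$\big\|\,\|B\xi\|\,\big\|_{L^4}\le C\sqrt{d\nu}\,\|B\|_F,\qquad\|\xi^TB\xi'\|_{L^4}\le Cd\nu\|B\|_F. \tag{10}$$

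**Step 2: A regression for $W=M^{-1}$.** Define

$$Z=\tfrac12\big(\widehat w\widehat w'^T+\widehat w'\widehat w^T\big),\qquad\eta=\widehat\rho-\langle W,Z\rangle=\zeta-\langle W,Z-ww^T\rangle .$$

For symmetric $A$,

$$\langle A,Z-ww^T\rangle=w^TA(\xi+\xi')+\xi^TA\xi' .$$

From here on, moments also average over $u$. Admissibility gives $\mathbb E\|Aw\|^2\le C\|A\|_F^2/d$. So (9) and (10) imply

$$\|\langle A,Z-ww^T\rangle\|_{L^2}\le C(\sqrt\nu+d\nu)\|A\|_F\le C\sqrt\nu\,\|A\|_F. \tag{11}$$

Put $\bar\eta=\mathbb E[\eta\mid u]$. Since $\|Ww\|\le2$, $\|W\|\le2$ and $\|W\|_F\le2\sqrt d$, the bounds (8)–(10) also give

$$\|\eta\|_{L^4}\le C\sqrt{d\nu},\qquad|\bar\eta|\le Cd^{3/2}\nu,\qquad\mathbb E\|Z\|_F^4\le C. \tag{12}$$

The variables $(u_k,Z_k,\eta_k)$ are i.i.d. across users. Let $\widetilde W$ minimize $\sum_k(\widehat\rho_k-\langle\widetilde W,Z_k\rangle)^2$ over symmetric matrices, and let $\widehat W$ be its Frobenius projection onto $\mathcal M$. The estimator is

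$$\widehat M=\widehat W^{-1},\qquad\widehat u_k=\widehat W\widehat w_k .$$

**Step 3: Conditioning.** Let $A$ be symmetric with $\|A\|_F=1$. Then $w^TAw=u^TMAMu$ and $\|MAM\|_F\ge\frac14$. Admissibility, (11) and Chebyshev's inequality give

$$\mathbb P\Big(|\langle A,Z\rangle|\ge\frac1{8\Lambda d}\Big)\ge\frac1\Lambda-Cd^2\nu\ge\frac1{2\Lambda}.$$

These events are unions of two halfspaces in dimension $D$, so they form a class of VC dimension $O(D)$. The expected largest difference between their empirical and true probabilities is at most $C\sqrt{D/K}$ [17, Section 8.3].

Since $K\ge Cd^2$, with probability at least $0.99$ each event contains at least $K/(4\Lambda)$ of the $Z_k$. The operator $\mathcal H(A)=\frac1K\sum_k\langle A,Z_k\rangle Z_k$ then satisfies

$$\|\mathcal H^{-1}\|\le Cd^2. \tag{13}$$

**Step 4: The metric.** Put $\eta^\circ=\eta-\bar\eta$. The normal equations give

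$$\widetilde W-W=\mathcal H^{-1}\Big(\frac1K\sum_k\bar\eta_kZ_k\Big)+\mathcal H^{-1}\Big(\frac1K\sum_k\eta_k^\circ Z_k\Big).$$

The first term is the least squares fit to the values $\bar\eta_k$. Its squared norm is at most $\|\mathcal H^{-1}\|\cdot\frac1K\sum_k\bar\eta_k^2\le Cd^5\nu^2$.

For the second term, $\mathbb E[\eta^\circ\mid u]=0$ implies $\mathbb E[\eta^\circ Z]=\mathbb E[\eta^\circ(Z-ww^T)]$. By (11), (12) and the Cauchy–Schwarz inequality,

$$\|\mathbb E[\eta^\circ Z]\|_F\le C\sqrt d\,\nu,\qquad\mathbb E\|\eta^\circ Z\|_F^2\le Cd\nu .$$

Hence $\mathbb E\|\frac1K\sum_k\eta_k^\circ Z_k\|_F^2\le Cd(\nu^2+\nu/K)$. By Markov's inequality and (13), with probability at least $0.98$,

$$\|\widehat W-W\|_F^2\le\|\widetilde W-W\|_F^2\le Cd^5\Big(\frac\nu K+\nu^2\Big). \tag{14}$$

The first inequality holds because $\mathcal M$ is convex and contains $W$. Finally, $\|\widehat M-M\|_F\le4\|\widehat W-W\|_F$, which proves the metric bound.

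**Step 5: The ideal points.** We have $\widehat u_k-u_k=\widehat W\xi_k+(\widehat W-W)w_k$. With $\Sigma=\frac1K\sum_kw_kw_k^T$,

$$\frac1K\sum_k\|\widehat u_k-u_k\|^2\le\frac8K\sum_k\|\xi_k\|^2+2\|\Sigma\|\,\|\widehat W-W\|_F^2 .$$

By (10) and Markov's inequality, the first term is at most $Cd^2\nu$ with probability at least $0.99$.

Next, $\|\mathbb E\Sigma\|\le C/d$ and $\mathbb E\|\Sigma-\mathbb E\Sigma\|_F^2\le C/K\le C/d^2$. So $\|\Sigma\|\le C/d$ with probability at least $0.99$. By (14), the second term is then at most $Cd^4\nu(1/K+\nu)\le Cd^2\nu$.

The failure probabilities sum to less than $0.1$. ∎

### E.3 Proof of Theorem 4.1(b)

Add the $\binom d2$ items $h(e_i+e_j)$ with $i<j$, for a total of at most $D+d+J+1$. For every user,

$$2h^2M_{ij}=s(he_i+he_j)-s(he_i)-s(he_j)+s(0)\qquad(i<j),$$

$$2h^2M_{ii}=s(he_i)+s(-he_i)-2s(0).$$

Assign $\lfloor K/D\rfloor$ users to each of the $D$ entries. Each user compares the origin with the calibration items and with the other items in the relevant formula, dividing the $m$ queries evenly. By Lemma E.1 and Taylor's theorem, this gives an estimate of the entry with mean squared error at most $C\nu$ and bias at most $C\nu$.

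Averaging over the assigned users gives

$$\mathbb E\|\widehat M-M\|_F^2\le Cd^2\Big(\frac{D\nu}K+\nu^2\Big)\le C\frac{\sigma^2d^4}N\Big(1+\frac{\sigma^2K}m\Big).$$

Markov's inequality completes the proof. ∎
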